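# A Short Proof of the Guarantees for Online Learning of Group-Stable Coalition Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

In online learning of coalition structures, a learner repeatedly partitions agents whose preferences it knows only through noisy feedback. Cohen and Wooldridge (NeurIPS 2026) proved that their algorithm UCB-LCB-GS makes a bounded expected number of false declarations when no group-stable partition exists. They also proved that its error and regret are logarithmic when some partition is stable with a positive margin. We give a self-contained proof of these guarantees, at full strength, in about one page. The proof uses Markov's inequality at a fixed round, the confidence interval of a single agent, and the pigeonhole principle. It needs no stopping times and no auxiliary lemmas. The guarantees for coalition-level bandit feedback follow by changing the variance, and their additive constant is halved.

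## 1 Introduction

A hospital rebuilds its nursing teams every week, and learns who works well with whom only from occasional, unreliable reports. It wants teams that no small group of nurses would jointly abandon. It also wants to know whether such teams exist at all.

Cohen and Wooldridge [6] model such problems by additively separable hedonic games [8, 3] with unknown utilities. In each round a learner forms a partition and predicts whether a group-stable partition exists. Their algorithm, UCB-LCB-GS, declares existence when a candidate partition passes a pessimistic test, and otherwise observes an uncertain pair of agents. Their main result bounds its non-existence error, existence error and regret under semi-bandit feedback [6, Theorems 3.1–3.3], and extends to coalition-level bandit feedback [6, Theorem 4.1].

**Our Contributions.** We give a simpler proof of all four theorems, keeping their numbering. The algorithms and hypotheses are unchanged, and every bound is at least as strong as the original. We keep the outline of [6], which is the usual one for confidence-bound algorithms: intervals rarely fail, and while they hold, each missed declaration samples a poorly known pair. Each step of the outline is then carried out with less machinery.

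| Step | Proof in [6] | Proof here |
|---|---|---|
| Adaptive sampling | A filtration by individual observations, a stopping time for each pair and count, and optional stopping (Lemma D.1) | Markov's inequality at a fixed round |
| Radius of the witness pair | A comparison of two min-max values (Lemma D.3) | One agent's interval covers the margin |
| Error and regret | A parametrized pathwise theorem with a shortfall process (Theorem D.1), and a deduction for each metric | One pigeonhole count for both metrics |
| Coalition-level feedback | A second concentration lemma and a transfer result (Lemma F.1, Proposition F.2) | Replace $\sigma^2$ by $\sigma^2/2$ |

The last step improves the constant $2n(n-1)/(\beta-2)$ of [6, Theorem 4.1] to $n(n-1)/(\beta-2)$. Appendix A, on which nothing else depends, shows how far the assumption $\beta>2$ on the confidence radii can be relaxed.

**Related Work.** We know of no proof of these theorems other than that of [6]. The closest earlier result is due to Bhattacharya et al. [2]. They combine upper and lower confidence bounds to decide whether a stable matching exists, with a constant bound on one type of error and a logarithmic bound on the other.

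Our tools are classical. Ranging over the possible sample counts, and charging mistakes to undersampled arms, go back at least to Auer et al. [1]. Finding an interval that must cover a fixed gap is the central step in analyses of LUCB [11] and its extensions to max-min trees [10, 12]. Chen et al. [5] sample the widest relevant arm in a combinatorial setting. Exponential moment bounds at a fixed time are standard for self-normalized sums [7], and Garivier and Moulines [9] use them for bandits.

Another familiar way to handle adaptive sampling is to draw an i.i.d. stack of rewards for each arm in advance [13, Section 4.6]. That route needs an equivalence between probability models. It also needs identically distributed noise, which the coalition-level model of [6] does not assume. Our proof needs neither.

## 2 Preliminaries

We recall the model of [6]. There is a set $N$ of $n\ge2$ agents, and each unordered pair $e=\{i,j\}$ has a fixed, unknown utility $v_e=v_{ij}\in\mathbb R$. In a partition $\pi$, agent $i$ belongs to the coalition $\pi(i)$ and has utility $\sum_{j\in\pi(i)\setminus\{i\}}v_{ij}$.

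Fix $k\ge1$ and $\varepsilon\ge0$. A *deviation from* $\pi$ is a triple $D=(\pi,C,\pi')$, where $1\le|C|\le k$ and the partition $\pi'$ results from a joint move of the agents in $C$, with $\pi'(i)\ne\pi(i)$ for every $i\in C$. Under a utility profile $\mathbf x$, the *loss* of a deviator $i\in C$ is

$$\ell_i(D,\mathbf x):=\sum_{j\in\pi(i)\setminus\{i\}}x_{ij}\;-\sum_{j\in\pi'(i)\setminus\{i\}}x_{ij}.\tag{1}$$

The two coalitions cannot both equal $N$, so (1) has at most $2n-3$ terms. We put $\kappa_n:=2(2n-3)$.

**Definition 1** ($(\varepsilon,k)$-Strong Nash Stability [6]). *A partition $\pi$ is $(\varepsilon,k)$-strongly Nash stable, or simply* stable, *if*

$$\mathrm{Gap}_k(\pi,\mathbf v):=\min_{D=(\pi,C,\pi')}\ \max_{i\in C}\ \ell_i(D,\mathbf v)\ \ge\ \varepsilon .$$

*The set of stable partitions is denoted by $\mathtt{SNS}_{\varepsilon,k}(\mathbf v)$.*

In each round $t=1,\dots,T$, the learner forms a partition $\pi^t$ and outputs $d_t\in\{0,1\}$, where $d_t=1$ is a *declaration* that a stable partition exists. Both choices depend only on earlier feedback and internal randomness. Under *semi-bandit feedback*, the learner then observes $v_e+\xi_e^t$ for each pair $e$ inside a coalition of $\pi^t$. The noises are independent of each other and of the learner's randomness. They are $\sigma^2$-subgaussian, meaning that $\mathbb E\exp(\lambda\xi_e^t)\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$.

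Let $\Gamma_\pi:=\max\{0,\varepsilon-\mathrm{Gap}_k(\pi,\mathbf v)\}$ and $\Gamma:=\max_\pi\Gamma_\pi$. The *non-existence error*, *existence error* and *$(\varepsilon,k)$-strong Nash regret* are

$$\mathcal E^{\nexists}_T:=\sum_{t=1}^T\Pr[d_t=1],\qquad \mathcal E^{\exists}_{\varepsilon,T}:=\sum_{t=1}^T\Pr[d_t=0],\qquad \mathcal R_{\varepsilon,T}:=\sum_{t=1}^T\mathbb E\,\Gamma_{\pi^t}.$$

The first is measured on games with $\mathtt{SNS}_{0,k}(\mathbf v)=\emptyset$, and the other two on games with $\mathtt{SNS}_{\varepsilon,k}(\mathbf v)\neq\emptyset$.

## 3 The Optimistic-Pessimistic Algorithm under Semi-Bandit Feedback

We first restate UCB-LCB-GS. Fix $\beta>2$. At the start of round $t\ge2$, let $m_e$ be the number of observations of the pair $e$ so far, and let $\mu_e$ be their average. We omit $t$ from this notation. The *confidence radius* of $e$ is

$$b_e:=\sqrt{2\sigma^2\beta\log t\,/\,m_e}.\tag{2}$$

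For a deviation $D=(\pi,C,\pi')$ and $i\in C$, let $\rho_i(D)$ be the sum of the radii $b_{ij}$ over all terms of (1). A pair that occurs in both sums is counted twice. The learner estimates the loss of $i$ by the interval with endpoints

$$L_i(D):=\ell_i(D,\boldsymbol\mu)-\rho_i(D),\qquad U_i(D):=\ell_i(D,\boldsymbol\mu)+\rho_i(D).$$

These are exactly the values obtained in [6, Eqs. (6) and (8)] by substituting the bounds $\mu_e\pm b_e$ into (1). The *pessimistic* and *optimistic* estimates of the gap are

$$G_t^-(\pi):=\min_{D=(\pi,C,\pi')}\max_{i\in C}L_i(D),\qquad G_t^+(\pi):=\min_{D=(\pi,C,\pi')}\max_{i\in C}U_i(D).$$

> **Algorithm 1** (UCB-LCB-GS [6]). In round 1, set $d_1=0$ and form $\{N\}$. In each round $t\ge2$:
>
> 1. *Candidates.* Compute partitions $\underline\pi^t$ and $\overline\pi^t$ by maximizing $G_t^-$ and $G_t^+$ respectively, exactly or heuristically.
> 2. *Pessimistic test.* If a candidate $\pi$ has $G_t^-(\pi)\ge\varepsilon$, set $d_t=1$ and form it, trying $\underline\pi^t$ first.
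> 3. *Witness probing.* Otherwise set $d_t=0$, and take a deviation $D^\circ=(\overline\pi^t,C^\circ,\pi^\circ)$ that attains the minimum in $G_t^-(\overline\pi^t)$. Among the pairs $\{i,j\}$ with $i\in C^\circ$ and $j\in(\overline\pi^t(i)\cup\pi^\circ(i))\setminus\{i\}$, let the *witness pair* $e_t$ have the largest radius. Form $\overline\pi^t$ if it keeps $e_t$ together, and form $\pi^\circ$ otherwise. In both cases $e_t$ is observed.

Call a round $t\ge2$ *good* if $|\mu_e-v_e|\le b_e$ for every pair $e$, and *bad* otherwise. In a good round, the triangle inequality applied to (1) gives

$$L_i(D)\le\ell_i(D,\mathbf v)\le U_i(D)\qquad\text{for every deviation } D \text{ and deviator } i.\tag{3}$$

In particular, **a declaration made in a good round forms a stable partition.**

**Analysis of Non-Existence Error.** The first guarantee makes no assumption on the candidates.

**Theorem 3.1** (Non-Existence Error Bound). *If $\mathtt{SNS}_{\varepsilon,k}(\mathbf v)=\emptyset$, then, however the candidates are computed,*

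$$\sum_{t=1}^T\Pr[d_t=1]\le\frac{n(n-1)}{\beta-2}.$$

*Since $\mathtt{SNS}_{\varepsilon,k}(\mathbf v)\subseteq\mathtt{SNS}_{0,k}(\mathbf v)$, the same bound holds for $\mathcal E_T^{\nexists}$.*

*Proof.* When no partition is stable, declarations occur only in bad rounds. It therefore suffices to show that, in every game,

$$\mathbb E[\text{number of bad rounds}]\le\frac{n(n-1)}{\beta-2}.\tag{4}$$

This is trivial if $\sigma=0$, so let $\sigma>0$ and fix $t\ge2$. For a pair $e$ and a real constant $x$, take the following product over the noises $\xi$ in the observations of $e$ before round $t$:

$$X_e(x):=\prod_{\xi}\exp\Big(\frac{2x\xi-x^2}{2\sigma^2}\Big)=\exp\Big(\frac{m_e\,\big(2x(\mu_e-v_e)-x^2\big)}{2\sigma^2}\Big).\tag{5}$$

Given the past and the partition formed, each round multiplies this product by a factor of mean at most 1. The factor is 1 if $e$ is not observed, and otherwise the claim is the subgaussian bound with $\lambda=x/\sigma^2$. Hence $\mathbb E X_e(x)\le1$, and Markov's inequality gives $\Pr[X_e(x)\ge t^\beta]\le t^{-\beta}$.

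Suppose that $|\mu_e-v_e|>b_e$. For $x=\pm b_e$, with the sign of $\mu_e-v_e$, the exponent on the right of (5) exceeds $m_eb_e^2/(2\sigma^2)=\beta\log t$. Whatever the history, this $x$ is one of the $2(t-1)$ constants $\pm\sqrt{2\sigma^2\beta\log t/m}$ with $1\le m\le t-1$. Summing over the pairs and these constants,

$$\Pr[\text{round } t\text{ is bad}]\le\binom n2\cdot2(t-1)\cdot t^{-\beta}\le n(n-1)\,t^{1-\beta}.$$

Now (4) follows from $\sum_{t\ge2}t^{1-\beta}\le\int_1^\infty s^{1-\beta}\,ds=1/(\beta-2)$. $\square$

**Analysis of Existence Error and $(\varepsilon,k)$-Strong Nash Regret.** The *certification margin* is $\Delta_\star:=\max_\pi\mathrm{Gap}_k(\pi,\mathbf v)-\varepsilon$. When it is positive, put

$$y:=2\kappa_n^2\sigma^2\beta\log T\,/\,\Delta_\star^2 .$$

The next two theorems appear in [6] with $\lceil y\rceil$ in place of $y$.

**Theorem 3.2** (Existence Error Bound). *Let $\Delta_\star>0$ and $T\ge2$, and suppose that $\overline\pi^t$ always maximizes $G_t^+$. Then*

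$$\mathcal E^{\exists}_{\varepsilon,T}\le1+\binom n2y+\frac{n(n-1)}{\beta-2}.$$

**Theorem 3.3** (Regret Bound). *With the same hypotheses,*

$$\mathcal R_{\varepsilon,T}\le\Gamma_{\{N\}}+\Gamma\binom n2y+\Gamma\,\frac{n(n-1)}{\beta-2}.$$

*Proof of Theorems 3.2 and 3.3.* Consider a good round $t\le T$ with $d_t=0$. By (3), $G_t^+(\overline\pi^t)=\max_\pi G_t^+(\pi)\ge\varepsilon+\Delta_\star$, so some agent $i\in C^\circ$ has $U_i(D^\circ)\ge\varepsilon+\Delta_\star$. The same agent has $L_i(D^\circ)\le G_t^-(\overline\pi^t)<\varepsilon$, by the choice of $D^\circ$ and the failure of the test. The sum $\rho_i(D^\circ)$ consists of at most $2n-3$ radii, none larger than $b_{e_t}$. Therefore

$$\Delta_\star<U_i(D^\circ)-L_i(D^\circ)=2\rho_i(D^\circ)\le\kappa_nb_{e_t},$$

and (2) gives $1\le m_{e_t}<y$.

Label the round by $(e_t,m_{e_t})$. The round observes $e_t$ and increases its count, so no label is used twice. Hence there are at most $\binom n2y$ such rounds.

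Every other good round makes a declaration and forms a stable partition, so it has no error and no regret. Round 1 contributes one error and regret $\Gamma_{\{N\}}$. Each labelled or bad round contributes at most one error and regret at most $\Gamma$. Both theorems now follow from (4). $\square$

## 4 Coalition-Level Bandit Feedback

Under *coalition-level feedback*, agent $i$ reports only her total utility in $\pi^t$ plus a noise $\eta_i^t$. These noises are $\sigma^2$-subgaussian, and independent of each other and of the learner's randomness. Algorithm 2 of [6] differs from Algorithm 1 in three ways.

- *Initialization.* With $d_t=0$, it first forms round-robin matchings $P_1,\dots,P_r$, in which every pair occurs once as a two-agent coalition. Here $r=n-1$ for even $n$, and $r=n$ for odd $n$.
- *Estimation.* It uses only reports from two-agent coalitions. If $e$ has been such a coalition in $m_e$ earlier rounds, then $\mu_e$ is the average of the $2m_e$ reports, and $b_e=\sqrt{2\sigma^2\beta\log t/(2m_e)}$.
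- *Probing.* In step 3 it forms $\overline\pi^t$ with the witness pair made into a coalition of its own.

**Theorem 4.1** (Coalition-Level Feedback). *For $\beta>2$, this algorithm has the following guarantees, with $y$ as in Section 3.*

*(a) If $\mathtt{SNS}_{\varepsilon,k}(\mathbf v)=\emptyset$, then $\sum_{t=1}^T\Pr[d_t=1]\le\frac{n(n-1)}{\beta-2}$, however the candidates are computed. The same bound holds for $\mathcal E_T^{\nexists}$.*

*(b) Under the hypotheses of Theorem 3.2, $\ \mathcal E^{\exists}_{\varepsilon,T}\le\min\{T,r\}+\binom n2\frac y2+\frac{n(n-1)}{\beta-2}$.*

*(c) Under the same hypotheses, $\ \mathcal R_{\varepsilon,T}\le\sum_{s=1}^{\min\{T,r\}}\Gamma_{P_s}+\Gamma\binom n2\frac y2+\Gamma\,\frac{n(n-1)}{\beta-2}$.*

*Proof.* Regard the average of the two reports of a coalition $\{i,j\}$ as one observation of $v_{ij}$. By independence, its noise $(\eta_i^t+\eta_j^t)/2$ is $(\sigma^2/2)$-subgaussian. Then $\mu_e$ is the average of $m_e$ observations, and $b_e$ is exactly (2) with $\sigma^2/2$ in place of $\sigma^2$.

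In every round $t>r$ we have $1\le m_e\le t-1$, and if $d_t=0$ the witness pair is observed. Section 3 used no other property of the feedback. Its proofs therefore apply to the rounds $t>r$ with $\sigma^2$ replaced by $\sigma^2/2$, and hence $y$ by $y/2$. The initialization rounds make no declaration, and contribute the first terms of (b) and (c). $\square$

## 5 Conclusions, Limitations, and Future Work

The guarantees of UCB-LCB-GS rest on two facts. At a given round, a confidence radius has few possible values, which bounds the number of bad rounds. In a good round without a declaration, one agent's interval covers $[\varepsilon,\varepsilon+\Delta_\star]$, which bounds the number of remaining mistakes. The same argument serves both feedback models.

Like the original theorems, ours assume a positive margin and exact optimistic maximization. If $\overline\pi^t$ is only within an additive error $\delta<\Delta_\star$ of the maximum, the proof applies with $\Delta_\star-\delta$ in place of $\Delta_\star$. We do not improve the order $n^4\sigma^2\beta\log T/\Delta_\star^2$ of the leading term. The optimal dependence on $n$ under coalition-level feedback, asked for in [6], is not addressed here.

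## A The Range of the Uncertainty Parameter

The argument based on (5) still works when $x$ is only close to $\pm b_e$, so a shorter list of constants suffices. This is the standard peeling idea [9], which is known to give the same improvement for UCB [4, Section 2.4.1]. The matching negative example adapts the two-agent games of [6, Appendix E].

**Proposition A.1.** *(a) For every $\beta>1$ there is a finite $c_\beta$, depending only on $\beta$, such that Theorems 3.1–3.3 and 4.1 hold with $c_\beta$ in place of $1/(\beta-2)$.*

*(b) For $0<\beta\le1$, the expected number of declarations of Algorithm 1 on games with $\mathtt{SNS}_{\varepsilon,k}(\mathbf v)=\emptyset$ has no bound depending only on $n$ and $\beta$.*

*Proof.* (a) The assumption $\beta>2$ was used only in (4), and we may again take $\sigma>0$. Choose $\theta\in(0,1)$ with $\gamma:=\beta\theta(2-\theta)>1$. At round $t$, put

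$$B:=\sqrt{2\sigma^2\beta\log t},\qquad J_t:=\Big\lceil\frac{\log t}{2\log(1/\theta)}\Big\rceil .$$

Since $B/\sqrt t\le b_e\le B$, some $j\in\{0,\dots,J_t\}$ satisfies $\theta^jB=ab_e$ with $\theta<a\le1$. If $|\mu_e-v_e|>b_e$, then for $x=\pm\theta^jB$, with the sign of $\mu_e-v_e$, the exponent on the right of (5) exceeds $(2a-a^2)\beta\log t\ge\gamma\log t$. Markov's inequality, summed over the pairs and these $2(J_t+1)$ constants, gives

$$\Pr[\text{round } t\text{ is bad}]\le n(n-1)(J_t+1)\,t^{-\gamma}.$$

Take $c_\beta:=\sum_{t\ge2}(J_t+1)t^{-\gamma}<\infty$.

(b) Take $n=2$, $k=1$, $v_{12}=0$ and $\varepsilon>0$, with standard Gaussian noise, $\sigma=1$ and exact candidates. Both partitions have gap 0, so neither is stable. Let $\xi$ be the first observation. Until a second observation is made, $G_t^-$ equals $-\xi-\sqrt{2\beta\log t}$ on the partition into singletons, and $\xi-\sqrt{2\beta\log t}$ on $\{N\}$.

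Suppose that $-\xi\ge\varepsilon+\sqrt{2\beta\log t}$. By induction, in each of the rounds $2,\dots,t$ the learner makes a declaration, forms the singletons, and observes nothing. Hence

$$\sum_{t=1}^T\Pr[d_t=1]\ge\sum_{t=2}^T\Pr\big[-\xi\ge\varepsilon+\sqrt{2\beta\log t}\,\big].$$

As $\varepsilon\downarrow0$ and $T\to\infty$, the right side increases to $\frac12\sum_{t\ge2}\Pr[\exp(\xi^2/(2\beta))>t]$. This sum diverges, because $\mathbb E\exp(\xi^2/(2\beta))=\infty$ for $\beta\le1$. $\square$
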